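# Sub-Packetization of Linear MSR Codes near the Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sub-packetization that a linear minimum storage regenerating (MSR) code needs in order to approach its secrecy capacity is studied. For an $(n,k,d)$ system with $r=d-k+1\ge2$, the known codes that achieve this capacity for every number of compromised nodes store about $r^k$ symbols per node or more. Let $n-k$ and $r$ be fixed and let $k$ grow. It is shown that $e^{kh(1/r)+o(k)}$ symbols are necessary, and over large fields sufficient, for the relative gap to capacity to vanish for every number of compromised nodes. Here $h$ is the binary entropy in nats. For $r=4$, this replaces $4^k$ by about $1.755^k$. The same exponent is necessary when the repairs of only two nodes are observed, provided that the gap is $o(k^{-2})$. The optimal exponent is also determined for exponentially small gaps, whenever the repairs of at least two nodes are observed. The lower bounds allow arbitrary linear repair over any finite field.

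## I. Introduction

We study how finely the data in a distributed storage system (DSS) must be divided when an eavesdropper can watch repairs. In an $(n,k,d)$ MSR code [2], each of $n$ nodes stores $\alpha$ symbols, and any $k$ nodes determine the data. A failed node is rebuilt from $\alpha/r$ symbols sent by each of $d$ helpers, where $r=d-k+1$. The number $\alpha$ is called the *sub-packetization*.

Goparaju, El Rouayheb, Calderbank and Poor [1] considered an eavesdropper who reads $\ell_1$ nodes and sees the repair traffic of $\ell_2$ more. They proved that a linear MSR code can hide at most
$$C_s(\alpha)=(k-\ell_1-\ell_2)\left(1-\frac1r\right)^{\ell_2}\alpha \tag{1}$$
symbols from her. For $d=n-1$, they showed that this bound is attained for all $(\ell_1,\ell_2)$ with $\alpha=r^k$. Thus (1) cannot be improved, but it remains to ask how far $\alpha$ can be lowered.

Without secrecy, $\alpha=r^{\lceil n/r\rceil}$ is enough [10], [11]. Those codes arrange the nodes in groups of $r$, and the repairs of a single group together reveal all the data. There is, however, much room between the two values of $\alpha$. For example, in a $(14,10,13)$ system, the code in [1] has $\alpha=4^{10}=1{,}048{,}576$ and covers the repairs of systematic nodes. The code in [6] covers all repairs and has $\alpha=4^{13}=67{,}108{,}864$. One of our codes covers all repairs with $\alpha=139{,}168$, and is within $2.1\%$ of (1) for every $(\ell_1,\ell_2)$.

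*Contribution:* Fix $n-k$ and $r\ge2$. We show that $h(1/r)$ is the smallest exponent $\lim\frac1k\ln\alpha$ of linear MSR codes that achieve a fraction $1-o(1)$ of (1) for all $(\ell_1,\ell_2)$. The exponent $\ln r$ of [1] can therefore be improved by a factor of order $r$ for large $r$, and cannot be improved for $r=2$. For every $\ell_2\ge2$, we also find the exact tradeoff between the exponent of $\alpha$ and the exponent of the gap to capacity, when that gap is $o(k^{-2})$. Our codes repair every node from any $d$ helpers, but they use fields of exponential size.

*Related work:* Pawar et al. [3] introduced secrecy under repair, and Shah et al. [4] introduced the $(\ell_1,\ell_2)$ model. Rawat et al. [5] proved (1) for $\ell_2\le2$ and $d=n-1$, and gave the precoded zigzag scheme used in [1]. Rawat [6] attained (1) for the repairs of all nodes with $d=n-1$ and $\alpha=r^{n-1}$. Rameshwar and Kashyap [7] did so for every $d$ with $\alpha=r^n$. Huang et al. [8] studied how the secrecy capacity depends on $\alpha$, and sharpened (1) for $\alpha<r^2$.

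Alrabiah and Guruswami [9] proved that linear MSR codes need $\alpha\ge e^{\Omega(k/r)}$, with or without secrecy. Integrality in the argument of [1] gives $\alpha\ge(1-1/r)^{-\ell_2}$ whenever a nonempty file is secure. Both exponents are $O(1/r)$, whereas $h(1/r)\sim(\ln r)/r$. The exponent $h(1/r)$ also occurs, without secrecy, in the multilinear codes proposed by Duursma and Wang [13].

We borrow several ideas. Our parity checks have the form used by Chen and Barg [12], with a generic scalar as in [10], [11]. The new part of the construction is the set that labels the symbols. The first step in the proof of Theorem 3 adapts the swap argument of Chao et al. [14] for almost commuting qubits. That paper also truncates a tensor product by Hamming weight, for a different purpose. Lemma 1 was suggested by Razborov's linear bound on submodular complexity measures [15] and by Berkowitz's use of slice functions [16].

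*Organization:* Section II fixes the model, and Section III states the results. Section IV explains them informally, and Section V proves them. Section VI lists the questions that remain.

## II. Problem Setting

### A. System Model

Let $k<d<n$, and put $r=d-k+1$, $p=1/r$ and $\beta=\alpha/r$. Node $i\in[n]=\{1,\dots,n\}$ stores a column vector $w_i\in\mathbb F^\alpha$, where $\mathbb F$ is a finite field. The first $k$ nodes are systematic, and the others store
$$w_{k+t}=\sum_{j=1}^kA_{t,j}w_j .$$
Any $k$ nodes determine the codeword, so every matrix $A_{t,j}$ is invertible.

To repair node $j$, each helper $i$ sends $V_{i,j}w_i$, where $V_{i,j}\in\mathbb F^{\beta\times\alpha}$ may depend on the helper set. The code is a *linear MSR code* if every systematic node can be recovered exactly in this way from any $d$ helpers. It is *fully repairable* if the same holds for all $n$ nodes.

### B. Eavesdropper Model

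Eve knows the code. She chooses disjoint sets $\mathcal E_s$ and $\mathcal E_d$ of $\ell_1$ and $\ell_2$ nodes, where $\ell_1+\ell_2<k$. She reads the nodes in $\mathcal E_s$ and sees every repair message sent to a node in $\mathcal E_d$, for every helper set.

Our lower bounds require secrecy only for $\mathcal E_d\subseteq[k]$, as in [1]. Our codes are fully repairable and provide secrecy for every $\mathcal E_d\subseteq[n]$. The results therefore hold under either convention.

### C. Secrecy Capacity

A uniformly distributed file of $M^s$ symbols is mapped to a codeword by a randomized encoder. The encoder need not be linear and may depend on $(\ell_1,\ell_2)$. The file is *secure* if the codeword determines it and it is independent of every view that Eve can choose.

A code has *gap at most $\epsilon$* at $(\ell_1,\ell_2)$ if it can store a secure file of size $M^s\ge(1-\epsilon)C_s(\alpha)$.

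We write $D(\theta\|p)$ for the binary divergence in nats, and $B_m$ for a binomial random variable with parameters $m$ and $p$. We also put
$$E(\theta)=\theta\ln\frac1p+(1-\theta)\ln\frac1{1-p}=h(\theta)+D(\theta\|p). \tag{2}$$
In particular, $E(p)=h(1/r)$ and $E(1)=\ln r$.

## III. Main Results

Both lower bounds rest on a lemma about sums of subspaces. Call the subsets of $[m]$ *patterns*. Order them by letting $y\prec x$ if $|y|<|x|$, or if $|y|=|x|$ and the least element of $x\triangle y$ belongs to $y$.

Let $(U_a)_{a\in\mathcal I}$ be a finite family of subspaces of a finite-dimensional space, and give each index $a$ a pattern $x(a)$. For $\mathcal F\subseteq\mathcal I$, let $\mathcal F_x$, $\mathcal F_{\prec x}$ and $\mathcal F_{\le s}$ consist of the members of $\mathcal F$ whose pattern equals $x$, precedes $x$, and has size at most $s$, respectively. Let $\mathcal O_j=\{a\in\mathcal I:j\notin x(a)\}$. Define
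$$f(\mathcal F)=\dim\sum_{a\in\mathcal F}U_a,\qquad f^*(\mathcal F)=\sum_x\big[f(\mathcal I_{\prec x}\cup\mathcal F_x)-f(\mathcal I_{\prec x})\big]. \tag{3}$$
For a vector $b\in\mathbb R^{\mathcal I}$, write $b(\mathcal F)=\sum_{a\in\mathcal F}b(a)$. A *base* is a nonnegative vector $b$ with $b(\mathcal F)\le f(\mathcal F)$ for all $\mathcal F$ and $b(\mathcal I)=f(\mathcal I)$. Its *slack* is
$$\sigma(b)=\sum_{j=1}^m\big[f(\mathcal O_j)-b(\mathcal O_j)\big].$$

**Lemma 1.** *For every base $b$ and every $\mathcal F\subseteq\mathcal I$,*
$$b(\mathcal F)-\sigma(b)\le f^*(\mathcal F)\le f(\mathcal F). \tag{4}$$

The first lower bound applies to any small gap, and is strongest when many repairs are observed.

**Theorem 2.** *Let $0<\epsilon\le1/25$. A linear MSR code with gap at most $\epsilon$ at $(\ell_1,\ell_2)$ has*
$$\alpha>\frac12\binom{\ell_2}{\lfloor(1-5\sqrt\epsilon)\,\ell_2/r\rfloor}.$$

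The second needs a smaller gap, but only two observed nodes.

**Theorem 3.** *Suppose that a linear MSR code has gap at most $\epsilon$ at some $(\ell_1,\ell_2)$ with $\ell_2\ge2$. Put $m=k-1$. For every integer $0\le T\le m$ with $\Pr[B_m\ge T]>3rm^2\epsilon$,*
$$\alpha\ge\frac13\,e^{mE(T/m)}.$$

The next theorem gives codes that meet these bounds in the exponent.

**Theorem 4.** *Let $T$ be an integer with $n/r<T\le n$. Over every sufficiently large finite field, there is a fully repairable linear MSR code with*
$$\alpha\le n\,e^{nE(T/n)}$$
*whose gap is at most $rn\,e^{-nD(T/n\|p)}$ at every $(\ell_1,\ell_2)$. For $T=n$, the gap is zero. Helpers send stored symbols without combining them, and $|\mathbb F|\ge3^nn^2\alpha$ suffices.*

Together, these results determine the optimal exponent. Let $\alpha^*$ be the least sub-packetization, over all finite fields, of a linear MSR code with gap at most $\epsilon$ at $(\ell_1,\ell_2)$.

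**Theorem 5.** *Fix $n-k$ and $r\ge2$, and let $k\to\infty$. Let $\ell_1$, $\ell_2$ and $\epsilon>0$ depend on $k$, with $\frac1k\ln\frac1\epsilon\to c\in[0,\ln r]$. Assume that either*

*(i) $\ell_2\ge2$ and $k^2\epsilon\to0$, or*

*(ii) $\ell_2/k\to1$ and $\epsilon\to0$.*

*Let $\theta\in[p,1]$ solve $D(\theta\|p)=c$. Then*
$$\lim_{k\to\infty}\frac{\ln\alpha^*}{k}=h(\theta)+c .$$
*In particular, the limit is $h(1/r)$ when $c=0$.*

*Proof:* By (2), the claimed limit is $E(\theta)$. For the upper bound when $\theta<1$, apply Theorem 4 with $T=\lceil\theta'n\rceil$, where $\theta<\theta'<1$. The gap is below $\epsilon$ for large $k$, and we let $\theta'$ decrease to $\theta$. When $\theta=1$, take $T=n$.

For the lower bound under (i), take $0<\theta'<\theta$ and $T=\lceil\theta'm\rceil$, where $m=k-1$. The probability $\Pr[B_m\ge T]$ tends to $1$ if $\theta'<p$, and equals $e^{-kD(\theta'\|p)+o(k)}$ otherwise. In both cases it eventually exceeds $3rm^2\epsilon$. Apply Theorem 3 and let $\theta'$ increase to $\theta$.

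Under (ii) with $c>0$, condition (i) holds for large $k$. Under (ii) with $c=0$, Theorem 2 gives the exponent $h(p)$. ∎

For fixed $\ell_2$, the condition in (i) cannot be relaxed to $\epsilon=O(1/k)$. Remark 8 shows this.

## IV. Some Intuition

Suppose first that helpers only forward stored symbols. Give each symbol a pattern, namely the set of nodes whose repair uses it. Eve receives the symbol during a repair exactly when its pattern meets $\mathcal E_d$. The value (1) is what results when each node belongs to the pattern independently with probability $p$.

Under this distribution, the full pattern $[n]$ has probability $r^{-n}$. It needs at least one whole symbol, so exact independence costs $r^n$ symbols. Most symbols, however, have patterns of size close to $pn$, and those that avoid $\mathcal E_d$ have smaller patterns still. If we discard the patterns larger than $T$, the rarest remaining pattern has probability $e^{-nE(T/n)}$, and we lose only a binomial tail. Exact repair survives this truncation once the patterns of size $T$ are given extra copies.

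Conversely, a pattern distribution close to the product distribution must use about $e^{kh(p)}$ different patterns, and hence that many symbols. The difficulty is that a general linear code has no patterns, because several subspaces need not be spanned by subsets of a common basis. The repair conditions yield only a *fractional* choice of basis with the right statistics, and fractional weights say nothing about $\alpha$.

Lemma 1 bridges this difference. It compares every fractional base of small slack with one integer-valued function $f^*$, to which a counting argument applies.

## V. Proofs

*Proof of Lemma 1:* The function $g=f-b$ is nonnegative and submodular, and $g(\emptyset)=g(\mathcal I)=0$.

Let $\mathcal P_0$ be the ordered partition of $\mathcal I$ by pattern size $0,1,\dots,m$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by replacing each block $P$ by $P\setminus\mathcal O_j$ followed by $P\cap\mathcal O_j$. Empty blocks are allowed. If $P^-$ denotes the union of the blocks before $P$, define
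$$g_j(\mathcal F)=\sum_{P\in\mathcal P_j}\big[g\big(P^-\cup(\mathcal F\cap P)\big)-g(P^-)\big].$$
Each $g_j$ is submodular and vanishes at $\emptyset$ and $\mathcal I$. The nonempty blocks of $\mathcal P_m$ are the sets $\mathcal I_x$ in the order $\prec$, so $g_m=f^*-b$.

Put $\mathcal N_j=\mathcal I\setminus\mathcal O_j$. Comparing the terms block by block gives
$$g_j(\mathcal F)=g_{j-1}(\mathcal F\cap\mathcal N_j)+g_{j-1}(\mathcal F\cup\mathcal N_j)-g_{j-1}(\mathcal N_j). \tag{5}$$
Hence $g_j\le g_{j-1}$. Also $g_0\le g$, since replacing $P^-$ by $\mathcal F\cap P^-$ can only increase a term, and the resulting sum telescopes. Thus $g_m\le g$, which is the upper bound in (4).

Two applications of submodularity give
$$g_{j-1}(\mathcal F\cup\mathcal N_j)+g_{j-1}(\mathcal O_j)\ \ge\ g_{j-1}(\mathcal F\cap\mathcal O_j)\ \ge\ g_{j-1}(\mathcal F)-g_{j-1}(\mathcal F\cap\mathcal N_j).$$
Taking $\mathcal F=\mathcal O_j$ in (5) shows that $g_j(\mathcal O_j)=-g_{j-1}(\mathcal N_j)$. Substituting both facts into (5),
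$$g_j(\mathcal F)-g_{j-1}(\mathcal F)\ \ge\ g_j(\mathcal O_j)-g_{j-1}(\mathcal O_j)\ \ge\ g_m(\mathcal O_j)-g(\mathcal O_j).$$
Summing over $j$ yields
$$g_m(\mathcal F)\ge g_0(\mathcal F)+\sum_jg_m(\mathcal O_j)-\sigma(b).$$

Let $\tau=\sum_{s=0}^{m-1}g(\mathcal I_{\le s})$. Since $g\ge0$, the definition of $g_0$ gives $g_0(\mathcal F)\ge-\tau$. On the other hand,
$$\sum_jg_m(\mathcal O_j)=\sum_x(m-|x|)\big[g(\mathcal I_{\prec x}\cup\mathcal I_x)-g(\mathcal I_{\prec x})\big]=\tau,$$
because $m-|x|$ counts the integers $s$ with $|x|\le s<m$. Therefore $g_m(\mathcal F)\ge-\sigma(b)$. ∎

We next collect the properties of MSR codes that the lower bounds use. They follow from the usual interference alignment conditions [1], [9], [17], and we include the derivation.

Consider only repairs whose helpers lie in $[d+1]$. Let $W=\mathbb F^\alpha$. For $j\in[k-1]$, put $V_j=V_{k,j}$ and $K_j=\ker V_j$. For $\mathcal A\subseteq[k-1]$, put $K_{\mathcal A}=\bigcap_{j\in\mathcal A}K_j$, with $K_\emptyset=W$.

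**Lemma 6.** *For each $i\in[k-1]$, there is an isomorphism $\Theta_i:W\to(\mathbb F^\beta)^r$ whose first component is $V_i$, with the following property. If $U$ is a sum of spaces $K_{\mathcal A}$ with $i\notin\mathcal A$, then $\Theta_iU\subseteq(V_iU)^r$, and*
$$\dim V_iU\ge\frac{\dim(U\cap K_i)}{r-1}. \tag{6}$$
*Moreover, $\dim K_{\mathcal A}\le(1-p)^{|\mathcal A|}\alpha$ for every $\mathcal A$. If the gap at $(\ell_1,\ell_2)$ is at most $\epsilon$, then*
$$\dim K_{\mathcal A}\ge(1-\epsilon)(1-p)^{|\mathcal A|}\alpha\qquad\text{whenever }|\mathcal A|\le\ell_2. \tag{7}$$

*Proof:* Consider the repair of $j\in[k]$. If the other systematic nodes store zero, the $r\beta=\alpha$ symbols sent by the parities must determine $w_j$. Hence the matrices $V_{k+t,j}A_{t,j}$, $t\in[r]$, stack to an invertible matrix.

Now take $i\in[k]\setminus\{j\}$ and $w_i\in\ker V_{i,j}$. Let the systematic nodes other than $i$ and $j$ store zero, and choose $w_j$ so that all parity messages vanish. Then every message vanishes, so $w_j=0$. This forces $V_{k+t,j}A_{t,i}w_i=0$ for all $t$. Comparing dimensions,
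$$A_{t,i}\ker V_{i,j}=\ker V_{k+t,j}. \tag{8}$$

Put $\Phi_{i,t}=A_{t,k}^{-1}A_{t,i}A_{1,i}^{-1}A_{1,k}$ and $\Theta_iw=(V_i\Phi_{i,t}w)_{t\in[r]}$. Note that $\Phi_{i,1}=I$. If $\Theta_iw=0$, then by (8) the vector $A_{1,i}^{-1}A_{1,k}w$ is annihilated by every $V_{k+t,i}A_{t,i}$, so $w=0$. Thus $\Theta_i$ is an isomorphism.

By (8), $\Phi_{i,t}K_j=K_j$ for $j\ne i$. Hence $\Phi_{i,t}U=U$ and $\Theta_iU\subseteq(V_iU)^r$. This gives $\dim V_iU+\dim(U\cap K_i)\le r\dim V_iU$, which is (6). With $U=K_{\mathcal A}$, it shows that $\dim K_{\mathcal A}/(1-p)^{|\mathcal A|}$ does not increase when $\mathcal A$ grows. The upper bound on $\dim K_{\mathcal A}$ follows, and it suffices to prove (7) for $|\mathcal A|=\ell_2$.

Let $\mathcal E_d=\mathcal A$, and choose $\mathcal E_s\subseteq[k]\setminus\mathcal A$. Eve knows each of the other $k-\ell_1-\ell_2$ systematic nodes $i$ modulo $\bigcap_{j\in\mathcal A}\ker V_{i,j}$. By (8), this space has dimension $\dim K_{\mathcal A}$. A secure file is determined by the codeword and is independent of her view, so $M^s\le(k-\ell_1-\ell_2)\dim K_{\mathcal A}$. ∎

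In the next two proofs, $\pi(x)=p^{|x|}(1-p)^{m-|x|}$ is the product distribution on the subsets of $[m]$.

*Proof of Theorem 2:* Put $m=\ell_2$. Let $\mathcal I$ be the set of all patterns, with $U_x=K_{[m]\setminus x}$, and write $U_{\mathcal F}=\sum_{x\in\mathcal F}U_x$.

Each pattern has a single index, so $f^*(\mathcal F)=\nu(\mathcal F)$, where $\nu(x)=f^*(\{x\})$. The numbers $\nu(x)$ are nonnegative integers with sum $\alpha$. In particular, at most $\alpha$ of them are nonzero. Also, $\nu(\mathcal I_{\le s})=f(\mathcal I_{\le s})$.

*Step 1: a fractional vector below $f$.* For $\mathcal F\subseteq\mathcal O_i$, let $\mathcal F+i=\{x\cup\{i\}:x\in\mathcal F\}$. Inequality (6) applies to $U_{\mathcal F+i}$, and $U_{\mathcal F+i}\cap K_i\supseteq U_{\mathcal F}$. For any $\mathcal G\supseteq\mathcal F+i$, we have $U_{\mathcal G\cap\mathcal O_i}\subseteq K_i$, and therefore
$$f(\mathcal G)-f(\mathcal G\cap\mathcal O_i)\ \ge\ \dim V_iU_{\mathcal G}\ \ge\ \dim V_iU_{\mathcal F+i}\ \ge\ \frac{f(\mathcal F)}{r-1}. \tag{9}$$

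Put $b_0=(1-\epsilon)\alpha\pi$, so that $b_0(x\cup\{i\})=b_0(x)/(r-1)$ for $i\notin x$. We claim that $b_0(\mathcal G)\le f(\mathcal G)$ for every family $\mathcal G$ of subsets of $[i]$, for $0\le i\le m$. For $i=0$ this is (7). For $i>0$, write $\mathcal G=\mathcal F_0\cup(\mathcal F_1+i)$, where $\mathcal F_0$ and $\mathcal F_1$ consist of subsets of $[i-1]$. Then (9) and induction give
$$f(\mathcal G)\ge f(\mathcal F_0)+\frac{f(\mathcal F_1)}{r-1}\ge b_0(\mathcal G).$$

*Step 2: the slack at each size.* Define
$$\xi_s=f(\mathcal I_{\le s})-b_0(\mathcal I_{\le s})\ge0,\qquad\eta_s=\sum_{|x|=s}b_0(x),\qquad u_s=\frac{\xi_s}{\eta_s}.$$
Every nonnegative vector that is at most $f$ on all subsets can be increased coordinatewise to a base. This is a basic property of polymatroids [18]. For $1\le s\le m$, choose bases $b\ge b_0$ for the index set $\mathcal I_{\le s}$ and $b'\ge b_0$ for the index set $\mathcal I_{\le s-1}$. Then
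$$\begin{aligned}
\sigma(b)&=\sum_{|x|\le s}|x|\,b(x)-\sum_j\big[f(\mathcal I_{\le s})-f(\mathcal I_{\le s}\cap\mathcal O_j)\big]\\
&\le\sum_{|x|\le s}|x|\,b(x)-\frac1{r-1}\sum_{|x|\le s-1}(m-|x|)\,b'(x)\\
&\le s\,\xi_s-\frac{m-s+1}{r-1}\,\xi_{s-1}\\
&=s\,\eta_s\,(u_s-u_{s-1}).
\end{aligned}$$
The second line uses (9) with $\mathcal F=\mathcal I_{\le s-1}\cap\mathcal O_j$, together with $f(\mathcal F)\ge b'(\mathcal F)$. For the third, the contributions of $b_0$ to the two sums cancel, while $b-b_0$ and $b'-b_0$ have total masses $\xi_s$ and $\xi_{s-1}$. The last line uses $s\eta_s=(m-s+1)\eta_{s-1}/(r-1)$.

Apply Lemma 1 on $\mathcal I_{\le s}$ to the family $\mathcal F$ of patterns of size $s$ with $\nu(x)=0$. It gives $b_0(\mathcal F)\le\sigma(b)$, and so
$$u_s-u_{s-1}\ge\frac1s\max\left\{0,\ 1-\alpha\Big/\binom ms\right\}. \tag{10}$$

*Step 3: an upper bound on $u_s$.* Put $\delta=\frac52\sqrt\epsilon$ and $z=1-\delta$. Let $\mathcal A$ contain each element of $[m]$ independently with probability $\delta$. Since $\nu\le f$, Lemma 6 gives
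$$\sum_x\nu(x)z^{|x|}=\mathbb E\,\nu(\{x:x\cap\mathcal A=\emptyset\})\le\mathbb E\dim K_{\mathcal A}\le\alpha(1-p+pz)^m=:Z .$$
We also have $\sum_xb_0(x)z^{|x|}=(1-\epsilon)Z$. Subtracting and summing by parts, with $\xi_{-1}=0$,
$$\epsilon Z\ \ge\ \sum_{s=0}^m(\xi_s-\xi_{s-1})z^s\ \ge\ \delta\sum_{s=0}^mu_s\eta_sz^s\ =\ \delta(1-\epsilon)Z\;\mathbb E\,u_B . \tag{11}$$
Here $B$ is binomial with parameters $m$ and $pz/(1-p+pz)\ge pz$.

Put $s_0=\lfloor(1-2\delta)pm\rfloor$ and $s_1=\lfloor(1-\delta)pm\rfloor$. Suppose, contrary to the theorem, that $\binom m{s_0}\ge2\alpha$. Then $s_0\ge1$, and $\binom ms\ge2\alpha$ for $s_0\le s\le s_1$, because $s_1\le m/2$. By (10), the sequence $u_s$ is nondecreasing and
$$u_{s_1}\ge\frac{s_1-s_0+1}{2pm}>\frac\delta2 .$$
A binomial variable is at least the floor of its mean with probability at least $1/2$ [19]. Hence $\mathbb E\,u_B\ge\delta/4$. Now (11) gives $\epsilon\ge\frac{25}{16}\epsilon(1-\epsilon)$, which is false for $0<\epsilon\le1/25$. ∎

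*Proof of Theorem 3:* Let $J=\{x\subseteq[m]:\alpha\pi(x)<1/3\}$. We prove that
$$\pi(J)\le3rm^2\epsilon . \tag{12}$$
This suffices. Indeed, if $\alpha<\frac13e^{mE(T/m)}$, then $J$ contains every pattern of size at least $T$, since $p\le1/2$. Extending scalars changes no dimension, so we replace $\mathbb F$ by its algebraic closure.

*Step 1: many copies of the kernels are close to coordinate subspaces.* For subspaces of equal dimension, put $\operatorname{dist}(U,U')=\dim(U+U')-\dim U$. This is a metric, and it is invariant under invertible linear maps. Let
$$N=r^m,\qquad\widetilde W=W\otimes(\mathbb F^r)^{\otimes m}=W\otimes\mathbb F^N,\qquad\widetilde K_j=K_j\otimes\mathbb F^N .$$
Let $L\subset\mathbb F^r$ be the hyperplane on which the first coordinate vanishes. Obtain $Q_j\subset\widetilde W$ by replacing the $j$th auxiliary factor $\mathbb F^r$ by $L$.

For a given $i$, identify $W$ with $\mathbb F^\beta\otimes\mathbb F^r$ through $\Theta_i$. Then $K_i=\mathbb F^\beta\otimes L$. For $j\ne i$, Lemma 6 gives $K_j\subseteq V_iK_j\otimes\mathbb F^r$. By (7), the codimension of this inclusion is
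$$r\dim V_iK_j-\dim K_j=r\big[(1-p)^2\alpha-\dim(K_i\cap K_j)\big]\le\epsilon r\alpha .$$
Let $\Sigma_i$ be the map on $\widetilde W$ that swaps this factor $\mathbb F^r$ of $W$ with the $i$th auxiliary factor. It preserves $V_iK_j\otimes\mathbb F^r\otimes\mathbb F^N$. Hence, for $j\ne i$,
$$\Sigma_i\widetilde K_i=Q_i,\qquad\Sigma_iQ_j=Q_j,\qquad\operatorname{dist}(\Sigma_i\widetilde K_j,\widetilde K_j)\le\epsilon r\alpha N .$$
With $\Sigma=\Sigma_m\cdots\Sigma_1$, the triangle inequality gives $\operatorname{dist}(\Sigma\widetilde K_j,Q_j)\le(j-1)\epsilon r\alpha N$.

For a pattern $x$, replace the $j$th auxiliary factor of $\widetilde W$ by the first coordinate axis if $j\in x$, and by $L$ otherwise. Let $C_x$ be the preimage of the resulting space under $\Sigma$. Then $\widetilde W=\bigoplus_xC_x$ and $\dim C_x=\alpha N\pi(x)$. The spaces $P_j=\bigoplus_{x\not\ni j}C_x=\Sigma^{-1}Q_j$ satisfy
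$$\rho:=\sum_j\operatorname{dist}(P_j,\widetilde K_j)\le\tfrac12m^2\epsilon r\alpha N . \tag{13}$$

*Step 2: small summands do not see a general subspace move.* Work in $\widetilde W^3=W\otimes\mathbb F^{3N}$, where $\mathbb F^{3N}=\mathbb F^N\otimes\mathbb F^3$. For a subspace $S\subseteq\mathbb F^{3N}$, put
$$S_x=C_x^3\cap\Big(W\otimes S+\sum_{y\prec x}C_y^3\Big).$$
The map $S\mapsto S_x$ preserves inclusions and commutes with the action of $GL_3(\mathbb F)$ on the last factor.

We say that a property holds for *general* vectors if it holds on a nonempty Zariski-open set of tuples. Finitely many such properties can be imposed at once. The number $\dim S_x$ equals $\dim C_x^3$ plus a difference of two ranks. It therefore takes a fixed value $d_x(t)$ when $S$ is spanned by $t$ general vectors, and $d_x(t)$ is nondecreasing in $t$.

Let $x\in J$. Then $\dim C_x^3<N$, so $d_x(t)=d_x(t+1)$ for some $t$ with $N\le t<2N$. Take general vectors $v_1,\dots,v_{2t}$, so that every span $S$ of $t$ or $t+1$ consecutive vectors has $\dim S_x=d_x(t)$. Two adjacent windows of length $t$ lie in a common window of length $t+1$, so they give the same space $S_x$. Sliding the window shows that $v_1,\dots,v_t$ and $v_{t+1},\dots,v_{2t}$ give the same $S_x$.

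Holding the last $t$ vectors fixed, we conclude that $S_x$ is one fixed subspace for general $v_1,\dots,v_t$. For each $G\in GL_3(\mathbb F)$, some tuple lies in this open set together with its image under $G$. The fixed subspace is thus invariant under $GL_3(\mathbb F)$. Since $GL_3(\mathbb F)$ spans all $3\times3$ matrices, the subspace has the form $Y_x^3$ with $Y_x\subseteq C_x$.

Now take general $v_1,\dots,v_{2N}$. Let $S$ be the span of the first $N$ vectors, and let $S'$ be the span of all of them. Then
$$S_x\subseteq Y_x^3\subseteq S'_x\qquad\text{for all }x\in J. \tag{14}$$
We may also require that $S$ is a complement of the first two copies of $\mathbb F^N$ in $\mathbb F^{3N}$, and that $S'$ is a complement of the first copy.

*Step 3: two applications of Lemma 1.* Let $(R,q)$ be either $(S,2)$ or $(S',1)$. Use the indices $(x,u)$ with $u\in[3]$, and give $(x,u)$ the pattern $x$. Let $C_{x,u}$ be the $u$th summand of $C_x^3$, and let $U_{(x,u)}$ be its image in $\widetilde W^3/(W\otimes R)$. The term of $f^*(\mathcal F)$ belonging to $x$ in (3) is then the dimension of the image of $\sum_{u:(x,u)\in\mathcal F}C_{x,u}$ in $C_x^3/R_x$.

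The first $q$ copies of $\widetilde W$ map isomorphically onto the quotient. We therefore obtain a base by setting $b(x,u)=\dim C_x$ for $u\le q$ and $b(x,u)=0$ otherwise. The image of $\widetilde K_j^3=K_j\otimes\mathbb F^{3N}$ has dimension $q(1-p)\alpha N=b(\mathcal O_j)$. The image of $P_j^3$ has dimension $f(\mathcal O_j)$. Hence $\sigma(b)\le3\rho$.

Put $\Delta=\sum_{x\in J}\dim(C_x/Y_x)$. For $R=S$, let $\mathcal F$ contain all indices except the pairs $(x,3)$ with $x\in J$. Then $b(\mathcal F)=f(\mathcal I)=f^*(\mathcal I)$. By (4) and (14),
$$3\rho\ \ge\ f^*(\mathcal I)-f^*(\mathcal F)=\sum_{x\in J}\dim\frac{C_x^3}{S_x+C_{x,1}+C_{x,2}}\ \ge\ \Delta .$$
For $R=S'$, let $\mathcal F=\{(x,1):x\in J\}$. By (14), $f^*(\mathcal F)\le\Delta$. Thus (4) gives
$$\alpha N\pi(J)=b(\mathcal F)\le\Delta+3\rho\le6\rho .$$
Together with (13), this proves (12). ∎

We turn to the construction. A *layout* is a set $X$ of $\alpha$ labels, each with a pattern $x(a)\subseteq[n]$, that satisfies the following condition. For every $i\in[n]$, with $X_i=\{a:i\in x(a)\}$, there is a bijection
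$$\psi_i:X_i\times[r-1]\to X\setminus X_i\qquad\text{with}\qquad x(\psi_i(a,u))\supseteq x(a)\setminus\{i\}. \tag{15}$$
In particular, $|X_i|=\beta$. Let $\alpha_{\mathcal A}$ be the number of labels whose pattern avoids $\mathcal A$.

**Lemma 7.** *If $|\mathbb F|\ge3^nn^2\alpha$, every layout yields a fully repairable linear MSR code in which the helpers of node $i$ send their symbols with labels in $X_i$. At each $(\ell_1,\ell_2)$, this code stores a secure file of size*
$$M^s=(k-\ell_1-\ell_2)\min_{|\mathcal A|=\ell_2}\alpha_{\mathcal A}.$$

*Proof:* Choose distinct elements $\lambda_1,\dots,\lambda_n,\mu_1,\dots,\mu_{r-1}$ of $\mathbb F$, and let $\gamma\ne0$ be a scalar to be fixed below. Define the code by the checks
$$\sum_{j=1}^n\lambda_j^t\,w_{j,a}+\gamma\sum_{j\in x(a)}\sum_{u=1}^{r-1}\mu_u^t\,w_{j,\psi_j(a,u)}=0\qquad(a\in X,\ 0\le t<n-k). \tag{16}$$
The columns belonging to any $n-k$ nodes form a square matrix. At $\gamma=0$ it is block diagonal with Vandermonde blocks, so its determinant is a nonzero polynomial in $\gamma$.

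To repair node $i$ from a helper set $\mathcal D$, use the checks with $a\in X_i$. By (15), they involve only node $i$ and symbols with labels in $X_i$. Take as unknowns $w_{j,a}$ for $j\notin\mathcal D$ and $\gamma w_{i,\psi_i(a,u)}$ for $u\in[r-1]$, where $a\in X_i$. These cover all of node $i$. Their number is $(n-d+r-1)\beta=(n-k)\beta$, which equals the number of checks used. The coefficient matrix is polynomial in $\gamma$, and at $\gamma=0$ it is again block diagonal with Vandermonde blocks.

There are at most $n2^n$ determinants in all, each of degree at most $n\alpha$. Some $\gamma\ne0$ is a root of none of them. This choice gives a fully repairable MSR code whose checks (16) are linearly independent.

For secrecy, put $\ell=\ell_1+\ell_2$ and $Y=\bigcup_{i\in\mathcal E_d}X_i$. Eve's view is contained in $\ell$ whole nodes and the symbols with labels in $Y$ on the other nodes. The $(n-k)|Y|$ checks with $a\in Y$ involve only these symbols. Her view therefore has rank at most
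$$\ell\alpha+(n-\ell)|Y|-(n-k)|Y|=k\alpha-(k-\ell)\alpha_{\mathcal E_d}\le k\alpha-M^s .$$
So the codewords for which she sees only zeros form a subcode of dimension at least $M^s$.

There are at most $3^n$ such subcodes. A random linear map from the code to $\mathbb F^{M^s}$ fails to be onto on a given one with probability at most $1/(|\mathbb F|-1)$. Hence some linear map $\Lambda$ is onto on all of them. As in coset coding [20], store a uniformly random preimage of the file under $\Lambda$. Given Eve's view, the codeword is uniform on a coset of her subcode, so the file remains uniform. ∎

*Proof of Theorem 4:* Give each pattern $x\subseteq[n]$ exactly $\omega_{|x|}$ labels, where
$$\omega_s=(rT-n)(r-1)^{T-1-s}\ \ (s<T),\qquad\omega_T=T,\qquad\omega_s=0\ \ (s>T).$$
To define $\psi_i$, take $y\subseteq[n]\setminus\{i\}$ and consider the $(r-1)\omega_{|y|+1}$ pairs $(a,u)$ with $x(a)=y\cup\{i\}$.

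If $|y|\le T-2$, there are $\omega_{|y|}$ such pairs, and we match them with the labels of $y$. If $|y|=T-1$, there are $(r-1)T$ pairs. We match $rT-n$ of them with the labels of $y$. The remaining $n-T$ pairs go one each to the patterns $y\cup\{j\}$ with $j\notin y\cup\{i\}$. Each pattern of size $T$ that avoids $i$ then receives exactly $T$ pairs, which we match with its $T$ labels. This proves (15).

For this layout,
$$\alpha_{\mathcal A}=\sum_{s\le T}\binom{n-|\mathcal A|}{s}\omega_s,\qquad\alpha=\alpha_\emptyset. \tag{17}$$
Put $\kappa=(r-1)T/(rT-n)$, so that $1\le\kappa\le rn$. Let $\chi(s)$ equal $1$, $\kappa$ or $0$ according as $s<T$, $s=T$ or $s>T$. With $\Omega=Te^{nE(T/n)}/\kappa$, we have $\omega_s=\Omega\,\chi(s)\,p^s(1-p)^{n-s}$. Therefore
$$\alpha_{\mathcal A}=\Omega\,(1-p)^{|\mathcal A|}\;\mathbb E\,\chi(B_{n-|\mathcal A|}).$$
In particular, $\alpha\le\Omega\kappa\le ne^{nE(T/n)}$.

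Let $\tau=\Pr[B_n\ge T]$. The Chernoff bound gives $\tau\le e^{-nD(T/n\|p)}$. Since $\Pr[B_{n-|\mathcal A|}<T]\ge1-\tau$,
$$\frac{\alpha_{\mathcal A}}{(1-p)^{|\mathcal A|}\alpha}=\frac{\mathbb E\,\chi(B_{n-|\mathcal A|})}{\mathbb E\,\chi(B_n)}\ge\frac{1-\tau}{1+(\kappa-1)\tau}\ge1-\kappa\tau .$$
For $T=n$, we have $\chi=1$ on $\{0,\dots,n\}$, and the ratio equals $1$. Lemma 7 completes the proof. ∎

The example in Section I has $n=14$, $r=4$ and $T=6$. Formula (17) gives $\alpha=139{,}168$, and $\alpha_{\mathcal A}=10{,}240$ for $|\mathcal A|=9$. The ratio above is then greater than $0.979$. By the monotonicity shown in the proof of Lemma 6, it is at least as large for smaller $\mathcal A$.

**Remark 8.** For fixed $\ell_2$, a gap of order $1/k$ permits an exponent below $h(1/r)$. Let $r$ divide $n$, and split the nodes into groups of size $r$. As in [10], take as patterns the $r^{n/r}$ sets that contain one node from each group. They form a layout, in which $\psi_i$ replaces $i$ by another node of its group. If $\mathcal A$ contains no two nodes of one group, a fraction $(1-p)^{|\mathcal A|}$ of the patterns avoid it.

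Now take the disjoint union of these layouts over $n^3$ independent random groupings. By Hoeffding's inequality and a union bound over the $2^n$ sets $\mathcal A$, there is a choice in which every $\mathcal A$ has two nodes in one group in at most a fraction
$$\binom{|\mathcal A|}2\frac{r-1}{n-1}+\frac1n$$
of the groupings. By Lemma 7, this quantity with $|\mathcal A|=\ell_2$ bounds the gap. The sub-packetization is $n^3r^{n/r}$, whose exponent is $(\ln r)/r<h(1/r)$.

## VI. Conclusion

We have determined how far the sub-packetization exponent in [1] can be lowered while the secure file size stays close to capacity. For linear MSR codes with $n-k$ and $r\ge2$ fixed, a vanishing gap at all $(\ell_1,\ell_2)$ requires the exponent $h(1/r)$, and this exponent is achievable over large fields. For $\ell_2\ge2$ and a gap of $e^{-ck}$ with $0<c\le\ln r$, the optimal exponent is $h(\theta)+c$, where $\theta\ge1/r$ and $D(\theta\|1/r)=c$.

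For fixed $\ell_2\ge2$, the exponent falls below $h(1/r)$ somewhere between gaps of order $k^{-2}$ and $k^{-1}$, and we have not located this transition. Our bounds also do not match when $\ell_2/k$ tends to a constant in $(0,1)$ and the gap vanishes slowly. It remains open whether the same exponents hold over fields of polynomial size, or for nonlinear codes.

## References

[1] S. Goparaju, S. El Rouayheb, R. Calderbank, and H. V. Poor, "Data secrecy in distributed storage systems under exact repair," in *Proc. NetCod*, 2013. arXiv:1304.3156.

[2] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[3] S. Pawar, S. El Rouayheb, and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

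[4] N. B. Shah, K. V. Rashmi, and P. V. Kumar, "Information-theoretically secure regenerating codes for distributed storage," in *Proc. GLOBECOM*, 2011.

[5] A. S. Rawat, O. O. Koyluoglu, N. Silberstein, and S. Vishwanath, "Optimal locally repairable and secure codes for distributed storage systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[6] A. S. Rawat, "A note on secure minimum storage regenerating codes," arXiv:1608.01732, 2016.

[7] V. A. Rameshwar and N. Kashyap, "Achieving secrecy capacity of minimum storage regenerating codes for all feasible $(n,k,d)$ parameter values," in *Proc. NCC*, 2019. arXiv:1902.09865.

[8] K. Huang, U. Parampalli, and M. Xian, "On secrecy capacity of minimum storage regenerating codes," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[9] O. Alrabiah and V. Guruswami, "An exponential lower bound on the sub-packetization of MSR codes," in *Proc. STOC*, 2019. arXiv:1901.05112.

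[10] B. Sasidharan, G. K. Agarwal, and P. V. Kumar, "A high-rate MSR code with polynomial sub-packetization level," arXiv:1501.06662, 2015.

[11] A. S. Rawat, O. O. Koyluoglu, and S. Vishwanath, "Progress on high-rate MSR codes: Enabling arbitrary number of helper nodes," arXiv:1601.06362, 2016.

[12] Z. Chen and A. Barg, "Explicit constructions of MSR codes for clustered distributed storage: The rack-aware storage model," arXiv:1901.04419, 2019.

[13] I. Duursma and H.-P. Wang, "Multilinear algebra for minimum storage regenerating codes," arXiv:2006.16998, 2020.

[14] R. Chao, B. W. Reichardt, C. Sutherland, and T. Vidick, "Overlapping qubits," arXiv:1701.01062, 2017.

[15] A. A. Razborov, "On submodular complexity measures," in *Boolean Function Complexity*, London Math. Soc. Lecture Note Ser. 169, 1992.

[16] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," Tech. Rep., University of Toronto, 1982.

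[17] I. Tamo, Z. Wang, and J. Bruck, "Access versus bandwidth in codes for storage," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[19] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, no. 1, 1980.

[20] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, no. 10, 1984.
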